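# A SHORT PROOF OF THE CONSISTENCY OF RUNGE-KUTTA APPROXIMATIONS TO OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schwartz and Polak showed that explicit Runge-Kutta methods yield consistent approximations to minimax optimal control problems with control and endpoint constraints. We give a short proof of their theorem, for both of their control representations. As in their work, the data are continuously differentiable, the vector field and its derivatives are Lipschitz continuous, the control values lie in a compact convex set, and a Slater-type condition holds. The proof rests on one error estimate, applied to the state equation together with its linearization, and uses no adjoint equations. For piecewise polynomial controls it shows that consistency, in the $L_2$ norm, requires of the method only that its weights sum to one. Under the original conditions on the weights, we also obtain full convergence of the optimality functions.

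**Key words.** optimal control, consistent approximations, epiconvergence, Runge-Kutta methods, variational equation

**AMS subject classifications.** 49M25, 49J45, 65L06

## 1. INTRODUCTION

When an optimal control problem is discretized, one wants the limits of discrete minimizers to be minimizers, and the limits of discrete stationary points to be stationary. Polak [5] expressed these two requirements as epiconvergence of the problems and an inequality between their optimality functions, and verified them for Euler's method. Schwartz and Polak [9] did so for explicit Runge-Kutta (RK) methods, with two choices of control subspaces. Their main result is [9, Corollary 5.10], which combines [9, Theorems 4.10 and 5.9]. Later accounts are [8,10]. Our numbered references, and our comments on the proof, concern the report [9] only.

Other work addresses neighboring questions. Rates of convergence of RK discretizations are established in [1,2,3], under smoothness and second order conditions that are not available here. The framework is applied to switched systems in [11], and a related notion of consistency is developed for composite optimization in [6]. The only earlier proof of the RK theorem that we know is that of Schwartz and Polak. It estimates the discrete states and adjoints, computes the discrete gradients, and proves their convergence separately for each control representation. For polynomial controls this involves the inverse of a Gram matrix built from Hilbert and Vandermonde matrices.

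We replace these steps by two observations. First, if discrete controls converge in $L_2$, then the step function formed from the samples of any one stage converges to the same limit. Second, the optimality functions involve only directional derivatives, and these are computed by the same RK method applied to the linearized equation. That equation is affine in the control perturbation. We may therefore compare the discrete solution with the exact solution for the *weighted average of the stage perturbations*. The perturbations then contribute no error of their own, however much they oscillate. A single Gronwall estimate handles values and derivatives, for both representations.

The ingredients are classical. The estimate follows the usual convergence proof for one-step methods [4]. That RK discretization commutes with linearization is well known; see [7, Theorem 3.2]. Optimality functions written with directional derivatives appear in [11]. The importance of basis functions with nonnegative integrals for the feasibility of limits is pointed out in [12]. What we contribute is the comparison just described and the resulting proof. No lemma of [9] is used.

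Section 2 recalls the definitions and Section 3 states the problem and its assumptions. Section 4 constructs the approximations and proves the estimate and epiconvergence. Section 5 treats the optimality functions and concludes the proof. Section 6 gives two examples. Routine facts that do not concern convergence are verified in the Appendix.

## 2. CONSISTENT APPROXIMATIONS

The following definitions come from [5,9]. Let $\mathbf P$ be the problem of minimizing $\psi$ over a subset $\mathbf F$ of a normed space. Let $\mathbf P_N$ be that of minimizing $\psi_N$ over a subset $\mathbf F_N$ of the same space, where $N$ ranges over an infinite set $\mathbf N$ of positive integers.

**Definition 2.1.** The problems $\mathbf P_N$ *epiconverge* to $\mathbf P$ if

*(a)* each $\eta\in\mathbf F$ is the limit of points $\eta_N\in\mathbf F_N$, defined for all large $N$, with $\limsup\psi_N(\eta_N)\le\psi(\eta)$;

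*(b)* whenever $\eta_N\in\mathbf F_N$ and $\eta_N\to\eta$ along a subsequence, $\eta\in\mathbf F$ and $\liminf\psi_N(\eta_N)\ge\psi(\eta)$ along it. □

**Definition 2.2.** An *optimality function* for a problem is an upper semicontinuous function that is nonpositive on the feasible set and vanishes at every local minimizer. □

**Definition 2.3.** Let $\theta,\theta_N$ be optimality functions for $\mathbf P,\mathbf P_N$. The pairs $(\mathbf P_N,\theta_N)$ are *consistent approximations* to $(\mathbf P,\theta)$ if the $\mathbf P_N$ epiconverge to $\mathbf P$, and $\limsup\theta_N(\eta_N)\le\theta(\eta)$ whenever $\eta_N\in\mathbf F_N$ and $\eta_N\to\eta$ along a subsequence. □

In [9], $\mathbf N$ consists of the powers of an integer, chosen so that the control subspaces are nested. Our arguments apply to every infinite $\mathbf N$, so subsequences need no separate treatment.

## 3. PROBLEM DEFINITION

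Let $B\subset\mathbb R^m$ be a closed ball about the origin, of radius $\rho>0$, and let $U\subset B$ be nonempty, compact and convex. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for the Hilbert norms of $L_2^m[0,1]$ and of $H_2\triangleq\mathbb R^n\times L_2^m[0,1]$. The sets

$$\mathbf H\triangleq\{(\xi,u)\in H_2\mid u(t)\in U\text{ a.e.}\},\qquad \mathbf B\triangleq\{(\xi,u)\in H_2\mid u(t)\in B\text{ a.e.}\}$$

are closed and convex. For $\eta=(\xi,u)\in\mathbf B$, let $x^\eta$ solve

$$\dot x=h(x,u),\quad t\in[0,1],\qquad x(0)=\xi. \tag{3.1}$$

Let $\mathbf q$ be the disjoint union of finite index sets $\mathbf q_o\neq\emptyset$ and $\mathbf q_c$, and put

$$f^\nu(\eta)\triangleq\zeta^\nu(\xi,x^\eta(1)),\qquad \psi_o\triangleq\max_{\nu\in\mathbf q_o}f^\nu,\qquad \psi_c\triangleq\max_{\nu\in\mathbf q_c}f^\nu,$$

with $\psi_c\equiv-\infty$ if $\mathbf q_c$ is empty. The problem is

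$$\mathbf{CP}\qquad\qquad \min_{\eta\in\mathbf H}\{\psi_o(\eta)\mid\psi_c(\eta)\le0\}.$$

The next two assumptions are implied by [9, Assumptions 3.1 and 4.9].

**Assumption 3.1.** The functions $h:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $\zeta^\nu:\mathbb R^n\times\mathbb R^n\to\mathbb R$ are continuously differentiable, and $h,h_x,h_u$ are Lipschitz continuous on $\mathbb R^n\times B$. □

**Assumption 3.2.** Every feasible point of $\mathbf{CP}$ is a limit of points of $\mathbf H$ at which $\psi_c<0$. □

**The Variational System.** For $y=(x,z)\in\mathbb R^{2n}$, define

$$g(y,u,w)\triangleq\big(h(x,u),\ h_x(x,u)z+h_u(x,u)w\big).$$

This function is affine in $w$. By Assumption 3.1, $h_x$ and $h_u$ are bounded on $\mathbb R^n\times B$. Hence, on the set where $u\in B$ and $|w|\le2\rho$,

$$|g(y,u,w)|\le C(1+|y|),\quad\text{and } g \text{ is Lipschitz continuous on bounded subsets.} \tag{3.2}$$

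Given $\eta=(\xi,u)\in\mathbf B$ and a direction $\delta=(\alpha,w)\in H_2$, let $y=(x,z)$ solve

$$\dot y=g(y,u,w),\qquad y(0)=(\xi,\alpha). \tag{3.3}$$

The derivative of $f^\nu$ at $\eta$ is the bounded linear functional

$$Df^\nu(\eta)\delta=D\zeta^\nu(\xi,x(1))\,(\alpha,z(1)) \tag{3.4}$$

on $H_2$ (see the Appendix).

**Optimality Conditions.** Fix $\sigma>0$, write $a_+\triangleq\max\{a,0\}$, and let

$$\mu^\nu(\eta)\triangleq\begin{cases}f^\nu(\eta)-\psi_o(\eta)-\sigma\psi_c(\eta)_+,&\nu\in\mathbf q_o,\\ f^\nu(\eta)-\psi_c(\eta)_+,&\nu\in\mathbf q_c,\end{cases} \tag{3.5a}$$

$$\ell(\eta;\delta)\triangleq\max_{\nu\in\mathbf q}\{\mu^\nu(\eta)+Df^\nu(\eta)\delta\}, \tag{3.5b}$$

$$\theta(\eta)\triangleq\inf_{\eta'\in\mathbf H}\big\{\ell(\eta;\eta'-\eta)+\tfrac12\|\eta'-\eta\|^2\big\}. \tag{3.5c}$$

Note that $\max_\nu\mu^\nu(\eta)=0$ and that $\ell(\eta;\cdot)$ is Lipschitz continuous on $H_2$. The function $\theta$ is that of [9, (3.9b)], with $Df^\nu(\eta)\delta$ written for $\langle\nabla f^\nu(\eta),\delta\rangle$. The Appendix checks that it is an optimality function for $\mathbf{CP}$.

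## 4. APPROXIMATING PROBLEMS

**Control Subspaces.** Consider an explicit $s$-stage RK method with coefficients $a_{il},b_i,c_i$. Let $\hat c_1,\dots,\hat c_r$ be the distinct values of the $c_i$, in order of first appearance. Define $j(i)$ by $c_i=\hat c_{j(i)}$, and let

$$\beta_j\triangleq\sum_{i:\,j(i)=j}b_i,\qquad j=1,\dots,r.$$

Put $\Delta\triangleq1/N$, $t_k\triangleq k\Delta$ and $T_k\triangleq[t_k,t_{k+1})$. Given bounded measurable functions $\phi_1,\dots,\phi_r$ on $[0,1]$, let $L_N$ consist of the controls

$$u(t_k+\tau\Delta)=\sum_{j=1}^r u_k^j\,\phi_j(\tau),\qquad \tau\in[0,1),\quad k=0,\dots,N-1. \tag{4.1}$$

The coefficients $u_k^j\in\mathbb R^m$ are the *samples* of $u$. We denote by $u^j$ the step function equal to $u_k^j$ on $T_k$.

**Assumption 4.1.** *(a)* $\sum_ib_i=1$, the $\phi_j$ are linearly independent in $L_2[0,1]$, and $\sum_j\phi_j=1$ a.e.

*(b)* $\beta_j=\int_0^1\phi_j(\tau)\,d\tau\ge0$ for every $j$. □

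Part *(b)* will be needed only for Theorem 5.1*(b)*, which goes beyond consistency. The two representations in [9] are the following.

**R1.** The $\phi_j$ are the Lagrange polynomials of degree $r-1$ for the nodes $\hat c_1,\dots,\hat c_r$.

**R2.** All $\beta_j$ are positive, and $\phi_j$ is the indicator function of $[\beta_1+\dots+\beta_{j-1},\ \beta_1+\dots+\beta_j)$.

The further conditions placed on the $c_i$ in [9] allow $u_k^j$ to be read as a one-sided value of $u$ at $t_k+\hat c_j\Delta$. We will not need this interpretation.

**The Discrete Problems.** Let $H_N\triangleq\mathbb R^n\times L_N\subset H_2$ and

$$\mathbf H_N\triangleq\{(\xi,u)\in H_N\mid u_k^j\in U\text{ for all }k,j\}.$$

For **R1**, this set need not be contained in $\mathbf H$. Given $\eta=(\xi,u)\in H_N$, the RK method starts from $\bar x_0=\xi$ and computes

$$X_{k,i}=\bar x_k+\Delta\sum_{l<i}a_{il}\,h(X_{k,l},u_k^{j(l)}),\qquad \bar x_{k+1}=\bar x_k+\Delta\sum_{i=1}^sb_i\,h(X_{k,i},u_k^{j(i)}). \tag{4.2}$$

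The functions $f_N^\nu(\eta)\triangleq\zeta^\nu(\xi,\bar x_N)$ are continuously differentiable on $H_N$. Replacing $f^\nu$ by $f^\nu_N$ and $\mathbf H$ by $\mathbf H_N$ in Section 3 defines $\psi_{o,N}$, $\psi_{c,N}$ and

$$\mathbf{CP}_N\qquad\qquad \min_{\eta\in\mathbf H_N}\{\psi_{o,N}(\eta)\mid\psi_{c,N}(\eta)\le0\}.$$

**Two Averages.** For $(\xi,u)\in H_2$, let $P_N(\xi,u)\triangleq(\xi,P_Nu)$, where $P_Nu$ equals on each $T_k$ the mean of $u$ over $T_k$. For $(\xi,u)\in H_N$, let

$$Q_N(\xi,u)\triangleq\Big(\xi,\ \sum_{i=1}^sb_iu^{j(i)}\Big)=\Big(\xi,\ \sum_{j=1}^r\beta_ju^j\Big).$$

**Lemma 4.2.** Suppose that Assumption 4.1*(a)* holds.

*(i)* For $\eta\in H_2$, $\|P_N\eta\|\le\|\eta\|$ and $P_N\eta\to\eta$. Also, $P_N\mathbf H\subset\mathbf H_N$.

*(ii)* If $\eta_N=(\xi_N,u_N)\in\mathbf H_N$ and $\eta_N\to\eta=(\xi,u)$, then $u_N^j\to u$ in $L_2$ for every $j$. Consequently $\eta\in\mathbf H$ and $Q_N\eta_N\to\eta$.

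*(iii)* If Assumption 4.1*(b)* also holds, then $Q_N=P_N$ on $H_N$, and $Q_N\mathbf H_N\subset\mathbf H$.

**Proof.** *(i)* The $P_N$ are orthogonal projections, and $P_Nu\to u$ for continuous $u$, hence for all $u$. Since $\sum_j\phi_j=1$, we have $P_Nu\in L_N$ and $(P_Nu)^j=P_Nu$. Means of a $U$-valued function lie in $U$, because $U$ is closed and convex.

*(ii)* By linear independence, there is a constant $C$ such that $|v_j|^2\le C^2\int_0^1|\sum_lv_l\phi_l|^2\,d\tau$ for all $v_1,\dots,v_r\in\mathbb R^m$ and all $j$. Summing over the intervals $T_k$ gives $\|v^j\|\le C\|v\|$ for $v\in L_N$. Taking $v=u_N-P_Nu$, we obtain

$$\|u_N^j-P_Nu\|\le C\|u_N-P_Nu\|\to0 .$$

Thus $u_N^j\to u$. The consequences follow because the $u_N^j$ are $U$-valued and $\sum_j\beta_j=1$.

*(iii)* By (4.1), the mean of $u$ over $T_k$ is $\sum_j\beta_ju_k^j$, a convex combination of the samples. □

**The Basic Estimate.** The next lemma is the only place where the RK method is compared with the differential equation. The points $\eta_N'$ in it are not assumed to converge.

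**Lemma 4.3.** Suppose that Assumptions 3.1 and 4.1*(a)* hold. Let $\eta_N,\eta_N'\in\mathbf H_N$, with $\eta_N\to\eta$, and put $\delta_N\triangleq\eta_N'-\eta_N$. Then, for each $\nu\in\mathbf q$,

*(i)* $f_N^\nu(\eta_N)\to f^\nu(\eta)$;

*(ii)* $|Df_N^\nu(\eta_N)\delta_N|\le C(1+\|\delta_N\|)$, with $C$ independent of $N$;

*(iii)* if $\{\delta_N\}$ is bounded, then $Df_N^\nu(\eta_N)\delta_N-Df^\nu(\eta)Q_N\delta_N\to0$.

**Proof.** Write $\eta_N=(\xi_N,u_N)$, $\eta=(\xi,u)$ and $\delta_N=(\alpha_N,w_N)$. The samples of $u_N$ lie in $B$ and those of $w_N$ have norm at most $2\rho$, so (3.2) applies. Below, $C$ denotes constants independent of $N$ and $k$.

Let $\bar z_k$ be the derivative of $\bar x_k$ at $\eta_N$ in the direction $\delta_N$, so that

$$Df_N^\nu(\eta_N)\delta_N=D\zeta^\nu(\xi_N,\bar x_N)\,(\alpha_N,\bar z_N). \tag{4.3}$$

Differentiating (4.2) shows that $\bar y_k\triangleq(\bar x_k,\bar z_k)$ satisfies the same recursion, with $g$ in place of $h$, with the samples of $(u_N,w_N)$ as controls, and with $\bar y_0=(\xi_N,\alpha_N)$. Denote its stages by $Y_{k,i}$. By (3.2) and induction on $i$,

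$$|Y_{k,i}-\bar y_k|\le C\Delta(1+|\bar y_k|). \tag{4.4}$$

Hence $1+|\bar y_{k+1}|\le(1+C\Delta)(1+|\bar y_k|)$. As $\{\xi_N\}$ is bounded, it follows that

$$|\bar y_k|\le C(1+|\alpha_N|),\qquad k=0,\dots,N. \tag{4.5}$$

Now suppose that $\{\delta_N\}$ is bounded. Let $y=(x,z)$ solve (3.3) for the point $\eta$ and the direction $Q_N\delta_N$. Here $x=x^\eta$, while $z$ depends on $N$. Because $g$ is affine in $w$ and $\sum_ib_i=1$,

$$\dot y=\sum_{i=1}^sb_i\,g(y,u,w_N^{j(i)}),\qquad y(0)=(\xi,\alpha_N).$$

By (4.4), (4.5) and Gronwall's inequality, all the $Y_{k,i}$ and $y(t)$ lie in one ball, on which $g$ is bounded and Lipschitz continuous. The errors $e_k\triangleq\bar y_k-y(t_k)$ satisfy

$$e_{k+1}-e_k=\sum_{i=1}^sb_i\int_{T_k}\Big[g\big(Y_{k,i},u_N^{j(i)},w_N^{j(i)}\big)-g\big(y,u,w_N^{j(i)}\big)\Big]dt. \tag{4.6}$$

The two terms in the bracket have the same last argument. Moreover, $|Y_{k,i}-y(t)|\le|e_k|+C\Delta$ on $T_k$, by (4.4) and the bound on $\dot y$. Therefore

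$$|e_{k+1}|\le(1+C\Delta)|e_k|+C\Delta^2+C\sum_{j=1}^r\int_{T_k}|u_N^j-u|\,dt .$$

Iterating, and using Lemma 4.2*(ii)*, we get

$$|\bar y_N-y(1)|\le C\Big(|\xi_N-\xi|+\Delta+\sum_{j=1}^r\|u_N^j-u\|\Big)\to0. \tag{4.7}$$

Since $D\zeta^\nu$ is continuous and $(\alpha_N,z(1))$ is bounded, comparison of (4.3) with (3.4) proves *(iii)*. The choice $\delta_N=0$ in (4.7) gives $\bar x_N\to x^\eta(1)$, which proves *(i)*. It also shows that $D\zeta^\nu(\xi_N,\bar x_N)$, which does not depend on $\delta_N$, is bounded. So *(ii)* follows from (4.3) and (4.5). □

**Theorem 4.4. (Epiconvergence)** Under Assumptions 3.1, 3.2 and 4.1*(a)*, the problems $\mathbf{CP}_N$ epiconverge to $\mathbf{CP}$.

**Proof.** Let $\mathbf F$ and $\mathbf F_N$ be the feasible sets. If $\eta_N\in\mathbf H_N$ and $\eta_N\to\eta$, then Lemmas 4.2*(ii)* and 4.3*(i)* give

$$\eta\in\mathbf H,\qquad\psi_{o,N}(\eta_N)\to\psi_o(\eta),\qquad\psi_{c,N}(\eta_N)\to\psi_c(\eta). \tag{4.8}$$

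This proves part *(b)* of Definition 2.1.

For part *(a)*, let $\eta\in\mathbf F$. If $\eta'\in\mathbf H$ and $\psi_c(\eta')<0$, then $P_N\eta'\in\mathbf F_N$ for all large $N$, by Lemma 4.2*(i)* and (4.8). Hence $\limsup\operatorname{dist}(\eta,\mathbf F_N)\le\|\eta-\eta'\|$. By Assumption 3.2, the right side can be made arbitrarily small. So there are $\eta_N\in\mathbf F_N$ converging to $\eta$, and (4.8) applies to them. □

## 5. OPTIMALITY FUNCTIONS FOR THE APPROXIMATING PROBLEMS

Define $\mu_N^\nu$ and $\ell_N$ by (3.5a,b), with $f^\nu_N,\psi_{o,N},\psi_{c,N}$ in place of $f^\nu,\psi_o,\psi_c$. For $\eta\in H_N$, let

$$\theta_N(\eta)\triangleq\min_{\eta'\in\mathbf H_N}\big\{\ell_N(\eta;\eta'-\eta)+\tfrac12\|\eta'-\eta\|^2\big\}. \tag{5.1}$$

The minimum exists because the function in braces is continuous and coercive on a closed subset of a finite dimensional space. This is the function of [9, (5.8a)]. It is an optimality function for $\mathbf{CP}_N$ (see the Appendix).

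**Theorem 5.1.** Suppose that Assumptions 3.1 and 4.1*(a)* hold. Let $\eta_N\in\mathbf H_N$ and $\eta_N\to\eta$. Then

*(a)* $\limsup\theta_N(\eta_N)\le\theta(\eta)$;

*(b)* if Assumption 4.1*(b)* also holds, $\theta_N(\eta_N)\to\theta(\eta)$.

**Proof.** By Lemma 4.3*(i)*, $\mu_N^\nu(\eta_N)\to\mu^\nu(\eta)$, and by Lemma 4.2*(ii)*, $Q_N\eta_N\to\eta$. Lemma 4.3*(iii)* therefore shows that, for every bounded sequence $\eta_N'\in\mathbf H_N$,

$$\ell_N(\eta_N;\eta_N'-\eta_N)=\ell(\eta;Q_N\eta_N'-\eta)+o(1). \tag{5.2}$$

*(a)* Given $\eta'\in\mathbf H$, use $\eta_N'=P_N\eta'$ as a trial point in (5.1). Both $\eta_N'$ and $Q_N\eta_N'$ converge to $\eta'$, so (5.2) gives

$$\limsup\theta_N(\eta_N)\le\ell(\eta;\eta'-\eta)+\tfrac12\|\eta'-\eta\|^2 .$$

Now take the infimum over $\eta'$.

*(b)* Let $\eta_N'$ attain the minimum defining $\theta_N(\eta_N)$, and put $\delta_N\triangleq\eta_N'-\eta_N$. Since $\theta_N(\eta_N)\le0$ and $\max_\nu\mu_N^\nu(\eta_N)=0$, Lemma 4.3*(ii)* gives $\frac12\|\delta_N\|^2\le C(1+\|\delta_N\|)$. Thus $\{\eta'_N\}$ is bounded. By Lemma 4.2, $Q_N\eta_N'\in\mathbf H$ and

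$$\|\delta_N\|\ge\|P_N\delta_N\|=\|Q_N\delta_N\|=\|Q_N\eta_N'-\eta\|+o(1).$$

Together with (5.2), this yields

$$\theta_N(\eta_N)\ge\ell(\eta;Q_N\eta_N'-\eta)+\tfrac12\|Q_N\eta_N'-\eta\|^2+o(1)\ge\theta(\eta)+o(1).$$

In view of *(a)*, the proof is complete. □

The following corollary contains [9, Corollary 5.10] and [9, Theorem 5.9].

**Corollary 5.2. (Consistency)** Suppose that Assumptions 3.1 and 3.2 hold and that $\sum_ib_i=1$. Use representation **R1**, or representation **R2** (for which all $\beta_j>0$). Then, for any infinite $\mathbf N$, the pairs $(\mathbf{CP}_N,\theta_N)$, $N\in\mathbf N$, are consistent approximations to $(\mathbf{CP},\theta)$.

Furthermore, even without Assumption 3.2, $\theta_N(\eta_N)\to\theta(\eta)$ whenever $\eta_N\in\mathbf H_N$ and $\eta_N\to\eta$. For **R1**, this last assertion is made under the additional conditions that all $\beta_j\ge0$ and

$$\sum_{i=1}^sb_ic_i^{p-1}=\frac1p,\qquad p=1,\dots,r. \tag{5.3}$$

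**Proof.** In both representations the $\phi_j$ are linearly independent and sum to one. Consistency therefore follows from Theorems 4.4 and 5.1*(a)*. For **R2**, Assumption 4.1*(b)* holds by construction. For **R1**, (5.3) says that the quadrature rule with weights $b_i$ and nodes $c_i$ is exact for polynomials of degree less than $r$. Hence $\int_0^1\phi_j\,d\tau=\sum_ib_i\phi_j(c_i)=\beta_j$. Now apply Theorem 5.1*(b)*. □

**Remark 5.3.** The inclusion $P_N\mathbf H\subset\mathbf H_N$ served only to approximate points of $\mathbf H$ by points of $\mathbf H_N$. Theorems 4.4 and 5.1 thus remain true if the $\mathbf H_N$ are replaced by nonempty closed convex subsets with this approximation property. For instance, one may add bounds on the derivatives of the polynomial pieces in **R1**, since step functions satisfy them.

If all $c_i\in[0,1]$, one may also use splines of order $r$ whose B-spline coefficients lie in $U$, as in [9, Appendix A2]. The B-splines $B_k$ are nonnegative and sum to one, so these splines are $U$-valued. The maps $u\mapsto\sum_k\big(\int_0^1uB_k\big/\int_0^1B_k\big)B_k$ supply the approximations. They send $U$-valued functions to such splines, are $L_2$ contractions by Jensen's inequality, and converge to the identity on continuous functions. □

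## 6. EXAMPLES

Both examples use $n=m=1$, representation **R1**, and a two-stage method with $c=(0,1)$ and $a_{21}=1$.

**Example 6.1.** This example shows why Lemma 4.3 is stated along convergent sequences $\eta_N$. Take $b=(\frac12,\frac12)$, $h(x,u)=u^2$, $U=[-1,1]$, $\xi=0$, and samples $u_k^1=-1$, $u_k^2=1$. Then, for every $N$,

$$\bar x_N=1,\qquad x^\eta(1)=\int_0^1(2\tau-1)^2\,d\tau=\tfrac13 .$$

So the integration error does not tend to zero uniformly on bounded sets, although this is asserted for **R1** in [9, Lemma 4.8*(i)*]. The reason is that a polynomial piece with bounded samples can have a slope of order $N$. Our proof uses no bound on slopes, and shows that the main theorem of [9] holds as stated.

**Example 6.2.** Condition (5.3) cannot be omitted from the second assertion of Corollary 5.2. Take $b=(\frac34,\frac14)$, $h(x,u)=u$, $U=[-3,3]$, the single cost $\zeta(\xi,x)=x-\xi$, and no endpoint constraint. Then

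$$\theta(0)=\min_w\Big\{\int_0^1w\,dt+\tfrac12\|w\|^2\Big\}=-\tfrac12 .$$

On each $T_k$, write a discrete direction as $p+q(2\tau-1)$, with samples $p\mp q$. The minimization (5.1) separates over the intervals, and

$$\theta_N(0)=\min_{p,q}\big\{p-\tfrac12q+\tfrac12p^2+\tfrac16q^2\big\}=-\tfrac78 .$$

The minimum is attained at $p=-1$, $q=\frac32$, where both samples lie in $U$. The approximations are consistent, but $\theta_N(0)$ does not converge to $\theta(0)$.

## 7. CONCLUSION

Under Assumptions 3.1 and 3.2, the consistency theorem of Schwartz and Polak follows from the error identity (4.6) and two averaging operators. Discrete adjoints and gradients remain important for computation, but the theorem does not require them. We have not addressed the orders of convergence that are also discussed in [9].

For piecewise polynomial controls, consistency holds whenever the weights sum to one, even if some are zero or negative, contrary to the expectation in [9, Remark 4.11]. This does not recommend such methods. Consistency describes the limits in norm of discrete solutions without guaranteeing that any exist, and discrete solutions can diverge when the weights are not all positive [2,3].

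## APPENDIX

We verify the standard facts quoted in Sections 3 and 5, under Assumption 3.1.

**Formula (3.4).** Since $h_x$ and $h_u$ are bounded, Gronwall's inequality gives $|z(1)|\le C\|\delta\|$. So (3.4) defines a bounded linear functional. Let $\eta,\eta+\delta\in\mathbf B$, and put $x_\lambda\triangleq x^{\eta+\lambda\delta}$ for $\lambda\in[0,1]$. Gronwall's inequality gives $|x_\lambda-x|\le C\lambda$ on $[0,1]$. Because $h_x$ and $h_u$ are Lipschitz continuous, $\varepsilon\triangleq x_\lambda-x-\lambda z$ satisfies $\varepsilon(0)=0$ and $|\dot\varepsilon|\le C|\varepsilon|+C\lambda^2$. Hence $\varepsilon(1)=O(\lambda^2)$, and

$$f^\nu(\eta+\lambda\delta)=f^\nu(\eta)+\lambda Df^\nu(\eta)\delta+o(\lambda),\qquad\lambda\downarrow0. \tag{A.1}$$

**$\theta$ and $\theta_N$ are optimality functions.** Fix $\eta'\in\mathbf H$. By (3.2) and Gronwall's inequality, the solution of (3.3) with $\delta=\eta'-\eta$ depends continuously on $\eta\in\mathbf B$. Thus $\theta$ is an infimum of continuous functions, and is upper semicontinuous. The choice $\eta'=\eta$ shows that $\theta\le0$ on $\mathbf H$.

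Suppose that $\eta$ is feasible and $\theta(\eta)<0$. Then there is a direction $\delta$, with $\eta+\delta\in\mathbf H$, such that $\mu^\nu(\eta)+Df^\nu(\eta)\delta<0$ for all $\nu$. Since $\mu^\nu(\eta)\le0$, (A.1) gives, for small $\lambda>0$,

$$\mu^\nu(\eta)+f^\nu(\eta+\lambda\delta)-f^\nu(\eta)\le\lambda\big(\mu^\nu(\eta)+Df^\nu(\eta)\delta\big)+o(\lambda)<0 .$$

As $\psi_c(\eta)_+=0$, the left side equals $f^\nu(\eta+\lambda\delta)-\psi_o(\eta)$ for $\nu\in\mathbf q_o$, and $f^\nu(\eta+\lambda\delta)$ for $\nu\in\mathbf q_c$. So $\eta+\lambda\delta$ is feasible and has a lower cost, and $\eta$ is not a local minimizer.

The same argument applies to $\theta_N$, because the $f_N^\nu$ are continuously differentiable and $\mathbf H_N$ is convex. □
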